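\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\nnz}{\mathtt{nnz}}
\DeclareMathOperator{\sd}{\mathtt{sd}}
\DeclareMathOperator{\cost}{\mathtt{cost}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\poly}{\mathrm{poly}}

\title{A Second-Moment Proof of the Sharper Bounds\\ for Regularized Data Fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Avron, Clarkson and Woodruff showed that ridge low-rank approximation,
$\min_{Y,X}\norm{YX-A}_F^2+\lambda\norm{Y}_F^2+\lambda\norm{X}_F^2$ over
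$Y\in\R^{n\times k}$ and $X\in\R^{k\times d}$, can be solved to within a factor
$1+\eps$ in time
$O(\nnz(A))+\tO((n+d)\eps^{-1}k\min\{k,\eps^{-1}s\})+\poly(s/\eps)$, where
$s\le k$ is the statistical dimension of an optimal $Y$. We give a short proof of
this theorem and of the ridge regression theorem behind it. The only
probabilistic tools are the variance of a sparse embedding and Markov's
inequality. One elementary inequality about the positive part of a symmetric
matrix replaces the Hadamard transforms and the spectral-norm matrix product
theorem of the original proof. The argument also improves the leading factor $k$
in the running time to $s$.
\end{abstract}

\section{Introduction}

Sketching replaces a large data-fitting problem by a small random image of it.
Avron, Clarkson and Woodruff \cite{ACW16} showed that under a ridge penalty, the
size of the image can be tied to a statistical dimension $s$ that may be far
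below the rank. Their headline result is an algorithm for ridge low-rank
approximation, which they derive from a theorem on ridge regression.

A variance calculation gives sketches with about $s^2$ rows. The difficulty lies
in reaching about $s$ rows, as the running time requires. For this, \cite{ACW16}
use a subsampled randomized Hadamard transform (SRHT), analyzed by the
stable-rank matrix product theorem of Cohen, Nelson and Woodruff \cite{CNW16},
which in turn rests on high-moment bounds for subspace embeddings. We show that
the variance calculation is enough, provided it is applied repeatedly.

\subsection{Results}

We treat regression in \S\ref{sec reg} and low-rank approximation in
\S\ref{sec lowr}; the main result is Theorem~\ref{thm lowr}. No result of
\cite{ACW16} is assumed. Their results on canonical correlation analysis and on
general regularizers are outside our scope.

\begin{definition}[Statistical Dimension]
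For $\lambda\ge0$, let $\sd_\lambda(A)\equiv\sum_i\sigma_i^2/(\sigma_i^2+\lambda)$,
summed over the nonzero singular values $\sigma_i$ of $A$.
\end{definition}

As in \cite{ACW16}, sketch sizes are set from the statistical dimension, so the
algorithms are given an upper bound $s$ on it. Throughout, $\eps\in(0,1]$.

\subsubsection{Ridge Regression}

\begin{theorem}[Short form of Thm.~\ref{thm reg}]\label{thm reg short}
Let $A\in\R^{n\times d}$ have $\sd_\lambda(A)\le s$, and let $y\in\R^n$. There is
a random matrix $S$ with $O(\eps^{-1}s\log(2+s))$ rows such that, with constant
probability, minimizing $\norm{S(Ax-y)}^2+\lambda\norm{x}^2$ minimizes
$\norm{Ax-y}^2+\lambda\norm{x}^2$ to within a factor $1+\eps$. Computing $SA$
takes $O(\nnz(A))+\tO(d(s/\eps+s^{6/5}))$ time.
\end{theorem}

This contains Theorem~2 of \cite{ACW16}. It also meets the row and time bounds of
their more detailed Theorems~16 and~19.\footnote{We read the second time term of
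their Theorem~16 as $\tO(d(s/\eps+s^2))$. This is the cost of their construction,
and the form it takes in their Theorem~19.} Remark~\ref{rem srht} shows that the
proof applies to their choice of $S$ as well.

Our sketches are stacks of independent sparse embeddings. We add one block at a
time and track the \emph{deficit}, a matrix that bounds how far the sum of the
normalized sketched Hessians falls short of $I/2$. By Lemma~\ref{lem deficit},
the new deficit is at most twice the error that the new block makes when
multiplying the old deficit. That error is measured in the Frobenius norm, so a
variance bound controls it, and $O(\log s)$ blocks of $O(s)$ rows make the
deficit small.

Among related work, the use of fresh samples to shrink a residual geometrically
comes from the golfing scheme of Gross \cite{Gro11}. Stacks were introduced by
Kane and Nelson \cite{KN14}, and analyzed as subspace embeddings by Nelson and
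Nguyen \cite{NN13}. Cama\~no \emph{et al.}\ \cite{CEMT25} develop the principle
that lower spectral bounds are what sketching mainly needs, and obtain
constant-factor guarantees from it. Lower bounds from second moments alone can be
derived by the matrix Laplace transform method; see Tropp \cite[App.~A]{Tro25},
who credits Maurer. For subspaces, bounds sharper than our
Lemma~\ref{lem lower} are known, with much longer proofs
\cite{Tro25,Hei26,BBG26}. The last of these papers splits a stack into
independent halves, as we do for another purpose in Lemma~\ref{lem one}. Later
analyses of ridge problems, such as \cite{CYD18,BWZ19}, also rely on
spectral-norm concentration. We have not seen Lemma~\ref{lem deficit} elsewhere.

\subsubsection{Ridge Low-rank Approximation}

For $A\in\R^{n\times d}$, $Y\in\R^{n\times k}$ and $X\in\R^{k\times d}$, let
\[
f_A(Y,X)\equiv\norm{YX-A}_F^2+\lambda\norm{Y}_F^2+\lambda\norm{X}_F^2,
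\]
and let $(Y^*,X^*)$ be the minimizer given by the SVD (Lemma~\ref{lem shrink}).

\begin{theorem}[Short form of Thm.~\ref{thm lowr}]\label{thm lowr short}
Let $\sd_\lambda(Y^*)\le s\le k$. In time
\[
O(\nnz(A))+\tO\big((n+d)\eps^{-1}s\min\{k,\eps^{-1}s\}\big)+\poly(s/\eps)
\]
one can compute $\tilde Y,\tilde X$ that with constant probability satisfy
$f_A(\tilde Y,\tilde X)\le(1+\eps)f_A(Y^*,X^*)$.
\end{theorem}

Since $s\le k$, this contains Theorem~3 of \cite{ACW16}, including the case
$\lambda=0$. Its proof assumes only classical linear algebra. Their Theorem~28
also names a polynomial, $\tO(\eps^{-7}s^2\min\{k,\eps^{-1}s\})$, for finding the
solution in factored form. Our polynomial is $\tO(\eps^{-7}s^3+\eps^{-6}s^4)$,
where the second term is the cost of estimating two Gram matrices naively.
Corollary~\ref{cor poly} removes that term with a standard row-sampling routine
\cite{LMP13}, and so recovers every bound of their Theorem~28. The routine is
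used nowhere else.

Following \cite{CW13,ACW16}, we apply the regression theorem twice, to confine
$Y$ to the column space of a sketch $AR$ and $X$ to the row space of a sketch
$SA$. Projection cannot increase singular values, so the same $s$ serves on both
sides; this gives the improved time. Two more applications of the regression
theorem replace the affine embeddings of \cite{ACW16}. They produce the core
matrix used in streaming by Tropp \emph{et al.}\ \cite{TYUC19}, after Upadhyay
\cite{Upa16}. A small SVD then finishes the job.

\subsection{Basic Definitions and Notation}

We write $\norm{\cdot}$ for the Euclidean or spectral norm, $A^+$ for the
pseudo-inverse, $\nnz(A)$ for the number of nonzero entries, and $\preceq$ for
the semidefinite order. For symmetric $M$, the matrix $M_+$ is $M$ with its
negative eigenvalues set to zero, so that $M\preceq M_+$. The expression
$1\pm\eps$ stands for a number in $[1-\eps,1+\eps]$, and $\tO$ hides factors
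polylogarithmic in $2+s/\eps$. Running times count arithmetic operations, with
the usual cubic charge for an SVD. Zero rows and columns are not stored.

\begin{definition}[Stack]
A \emph{sparse embedding} \cite{CCF02,CW13} with $b$ rows has independent
columns, each a uniformly random standard basis vector of $\R^b$ with a random
sign. A \emph{$(t,b)$-stack} $S$ consists of $t$ independent such matrices
$\Pi_1,\dots,\Pi_t$, one above another, scaled by $t^{-1/2}$. Thus
$S^\top S=\frac1t\sum_j\Pi_j^\top\Pi_j$.
\end{definition}

The following calculation is standard; see for example \cite{NN13}.

\begin{lemma}\label{lem var}
A $(t,b)$-stack has $\E S^\top S=I$, and for fixed matrices $U,V$,
\[
\E\norm{U^\top(S^\top S-I)V}_F^2\le\frac{2}{tb}\norm{U}_F^2\norm{V}_F^2 .
\]
\end{lemma}

\begin{proof}
Variances add over blocks and over entries, so we may take $t=1$ and vectors
$u,v$. The diagonal entries of $S^\top S$ equal $1$. Its entries $\xi_{ij}$ with
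$i<j$ have mean $0$ and variance $1/b$, and the random signs make them
uncorrelated. So $u^\top(S^\top S-I)v=\sum_{i<j}\xi_{ij}(u_iv_j+u_jv_i)$ has
second moment
$\frac1b\sum_{i<j}(u_iv_j+u_jv_i)^2\le\frac2b\norm{u}^2\norm{v}^2$.
\end{proof}

\section{Ridge Regression}\label{sec reg}

Fix $A\in\R^{n\times d}$ with $\sd_\lambda(A)\le s$, and a response matrix $B$
with $n$ rows. Let
\[
\cost(X)\equiv\norm{AX-B}_F^2+\lambda\norm{X}_F^2
\]
have minimizer $X^*$, minimum $\Delta$, and residual $E\equiv B-AX^*$. The
sketched problem, with data $(SA,SB)$, is solved by
\[
X_S\equiv(A^\top S^\top SA+\lambda I)^+A^\top S^\top SB,
\]
whose rows lie in the row space of $SB$.

We may assume that $H\equiv A^\top A+\lambda I$ is invertible: if $\lambda=0$,
both problems depend only on $AX$, and $A$ can be replaced by a basis of its
column space. Then $U\equiv AH^{-1/2}$ has $\norm{U}\le1$ and
$\norm{U}_F^2=\sd_\lambda(A)\le s$. Define
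\begin{align*}
K(S)&\equiv H^{-1/2}(A^\top S^\top SA+\lambda I)H^{-1/2}
      =I+U^\top(S^\top S-I)U,\\
g(S)&\equiv U^\top(S^\top S-I)E,
\end{align*}
and note that $K(S)\succeq0$. As usual \cite{Sar06}, the normal equations
$A^\top E=\lambda X^*$ and their sketched counterpart give
\begin{align}
\cost(X)&=\Delta+\norm{H^{1/2}(X-X^*)}_F^2,\label{eq cost}\\
K(S)\,H^{1/2}(X_S-X^*)&=g(S).\label{eq normal}
\end{align}
Lemma~\ref{lem var} shows that $g(S)$ is small, so we need to bound $K(S)$ from
below. The next lemma is the key step.

\begin{lemma}\label{lem deficit}
If $0\preceq D\preceq I/2$ and $G\succeq0$, then $0\preceq(D-G)_+\preceq I/2$ and
\[
\norm{(D-G)_+}_F\le2\norm{(I-G)D}_F .
\]
\end{lemma}

\begin{proof}
The first claim holds because $D-G\preceq I/2$. Let $(D-G)v=\mu v$ with $\mu>0$
and $\norm{v}=1$. Then $v^\top Dv\ge\mu$, and since $D^2\preceq D/2$,
\[
v^\top D(I-G)v=(1+\mu)\,v^\top Dv-v^\top D^2v\ge\tfrac12v^\top Dv\ge\mu/2 .
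\]
Hence $\mu\le2\norm{(I-G)Dv}$. Square, and sum over orthonormal eigenvectors $v$
of $D-G$ with positive eigenvalues.
\end{proof}

\begin{lemma}\label{lem lower}
A $(t,b)$-stack $S$ has $K(S)\succeq I/(4t)$, except with probability
$4s(8s/b)^t$.
\end{lemma}

\begin{proof}
Let $G_j\equiv K(\Pi_j)$, so that $tK(S)=\sum_jG_j$. Define the deficits
\[
D_0\equiv I/2,\qquad D_j\equiv(D_{j-1}-G_j)_+ .
\]
Since $\Pi_j$ is independent of $D_{j-1}$, Lemmas~\ref{lem deficit}
and~\ref{lem var} give
\[
\E\norm{D_j}_F^2\le4\,\E\norm{U^\top(\Pi_j^\top\Pi_j-I)UD_{j-1}}_F^2
\le\frac{8s}{b}\,\E\norm{UD_{j-1}}_F^2 .
\]
We have $\norm{UD_0}_F^2\le s/4$ and $\norm{UD_j}_F\le\norm{D_j}_F$, so
$\E\norm{D_t}_F^2\le\frac s4(8s/b)^t$. By Markov's inequality,
$\norm{D_t}_F\le1/4$ except with the stated probability. Summing the inequalities
$G_j\succeq D_{j-1}-D_j$ then gives $tK(S)\succeq D_0-D_t\succeq I/4$.
\end{proof}

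Inserting this bound directly into \eqref{eq normal} would be enough for
\S\ref{sec lowr}. Using two independent halves saves a factor $t$, which gives
the single logarithm in Theorem~\ref{thm reg short}.

\begin{lemma}\label{lem one}
Let $S$ be a $(2t,b)$-stack with $b\ge8s$, and let $\delta>0$. Except with
probability $\delta+8s(8s/b)^t$,
\[
K(S)\succeq\frac{I}{4t}\qquad\text{and}\qquad
\norm{H^{1/2}(X_S-X^*)}_F^2\le\frac{48s}{\delta b}\Delta .
\]
\end{lemma}

\begin{proof}
Write $K(S)=(K_1+K_2)/2$ and $g(S)=(g_1+g_2)/2$, where the pairs $(K_i,g_i)$ come
from two independent $(t,b)$-stacks. Suppose that $K_1,K_2\succeq I/(4t)$, as
provided by Lemma~\ref{lem lower}, and let $L\equiv K_1+K_2$. The identity
$1/x=2-x+(1-x)^2/x$ gives
\[
L^{-1}\preceq K_i^{-1}\preceq2I+4t(I-K_i)^2\qquad(i=1,2).
\]
By \eqref{eq normal} and $L\succeq I/(2t)$, the quantity to be bounded is
\[
\norm{L^{-1}(g_1+g_2)}_F^2\le4t\sum_{j=1}^2\norm{L^{-1/2}g_j}_F^2
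\le4t\sum_{j=1}^2\Big(2\norm{g_j}_F^2+4t\norm{(I-K_{3-j})g_j}_F^2\Big).
\]
Now take the unconditional expectation of the right side. Lemma~\ref{lem var}
gives $\E\norm{g_j}_F^2\le\frac{2s}{tb}\Delta$ and, by independence,
$\E\norm{(I-K_{3-j})g_j}_F^2\le\frac{2s}{tb}\E\norm{g_j}_F^2$. The expectation is
therefore at most $8t\,(2+8s/b)\frac{2s}{tb}\Delta\le48s\Delta/b$, and Markov's
inequality completes the proof.
\end{proof}

A constant number of blocks gives a sketch that is fast to apply, and a
logarithmic number gives one with few rows. We apply one after the other.

\begin{theorem}\label{thm reg}
If $s\le\eps/2$, then $\cost(0)\le(1+\eps)\Delta$, and no rows are needed.
Otherwise, for a large enough absolute constant $c$, let $S\equiv S_2S_1$, where
independently
\begin{itemize}
\item $S_1$ is a $(10,\lceil c(s^{6/5}+s/\eps)\rceil)$-stack, and
\item $S_2$ is a $(2t,\lceil cs/\eps\rceil)$-stack with
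$t\equiv\lceil\log_2(2+s)\rceil$.
\end{itemize}
Then $\cost(X_S)\le(1+\eps)\Delta$ with probability at least $0.99$. The matrix
$S$ has $O(\eps^{-1}s\log(2+s))$ rows, and can be applied to a vector $x$ in
$O(\nnz(x))+\tO(s^{6/5}+s/\eps)$ time.
\end{theorem}

\begin{proof}
By \eqref{eq cost}, $\cost(0)-\Delta=\norm{U^\top B}_F^2\le s\cost(0)$, which
gives the first claim. The size and time bounds are immediate, since $S_1$ and
$S_2$ have $10$ and $2t$ nonzeros per column.

Take $\delta=10^{-3}$; implied constants below do not depend on $c$. Let
$H_1\equiv A^\top S_1^\top S_1A+\lambda I$. By Lemma~\ref{lem one}, except with
probability $\delta+8(8/c)^5$,
\begin{equation}\label{eq first}
H_1\succeq H/20,\qquad\norm{H^{1/2}(X_{S_1}-X^*)}_F^2=O(\eps\Delta/c).
\end{equation}
The problem $(S_1A,S_1B)$ then has statistical dimension
$\norm{S_1AH_1^{-1/2}}_F^2\le20\norm{S_1U}_F^2$, and its minimum is at most
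$\norm{S_1E}_F^2+\lambda\norm{X^*}_F^2$. Since $\E S_1^\top S_1=I$, these are at
most $20s/\delta$ and $\Delta/\delta$, except with probability $2\delta$. Apply
Lemma~\ref{lem one} to this problem and $S_2$. We get
\[
\norm{H^{1/2}(X_S-X_{S_1})}_F^2\le20\norm{H_1^{1/2}(X_S-X_{S_1})}_F^2
=O(\eps\Delta/c),
\]
except with probability $\delta+O(s)\cdot O(1/c)^t$, which is $\delta+O(1/c)$
because $s\le2^t$. For large $c$, the theorem follows from the triangle
inequality and \eqref{eq cost}.
\end{proof}

\begin{remark}\label{rem srht}
Although we do not need it, the same proof covers the sketch of
\cite[Thm.~16]{ACW16}. There $S_1$ is one sparse embedding with
$\lceil c(s^2+s/\eps)\rceil$ rows. Lemma~\ref{lem var} gives
$\norm{K(S_1)-I}_F\le1/2$ with probability $1-O(1/c)$, and \eqref{eq first}
follows from \eqref{eq normal}.

The SRHT $S_2$ consists of independent, uniformly sampled, rescaled rows of
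$\Theta$, an orthogonal $N\times N$ Hadamard matrix with random column signs. Let
$U,E$ refer to the problem it is applied to. Given $\Theta$, it splits into
independent blocks $\Pi$ of $b$ rows with $\E\Pi^\top\Pi=I$ and
\[
\E\norm{U^\top(\Pi^\top\Pi-I)V}_F^2\le\frac1b\sum_iw_i\norm{(\Theta V)_{i:}}^2,
\qquad w_i\equiv N\norm{(\Theta U)_{i:}}^2 .
\]
Up to constants, Lemmas~\ref{lem lower} and~\ref{lem one} need only that this sum
is $O(s)\norm{V}_F^2$ for $V\in\{U,E\}$, and $O(s)\norm{Z}_F^2$ for all $V=UZ$.
Let $\mu\equiv\norm{U}_F^2$. By the fourth moments of random signs, the sum has
mean at most $3\mu\norm{V}_F^2$, and
$\E(w_i-\mu)^2\le2\norm{UU^\top}_F^2\le2\mu$. Since
$w\max\{w-2\mu,0\}\le(w-\mu)^2$, the sum for $V=UZ$ is at most
$(2\mu+\frac1N\sum_i(w_i-\mu)^2)\norm{Z}_F^2$. Both requirements now follow from
Markov's inequality.
\end{remark}

\section{Ridge Low-Rank Approximation}\label{sec lowr}

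We begin with the well-known exact solution; see for example \cite{UHZB16}. Let
$U_k\Sigma_kV_k^\top$ be the SVD of $A$ truncated to $k$ terms, padded with zeros
if necessary. The \emph{shrinkage pair} of $A$ is
\[
Y^*\equiv U_k(\Sigma_k-\lambda I)_+^{1/2},\qquad
X^*\equiv(\Sigma_k-\lambda I)_+^{1/2}V_k^\top .
\]

\begin{lemma}\label{lem shrink}
The shrinkage pair minimizes $f_A$. The columns of $Y^*$ lie in the column space
of $A$, the rows of $X^*$ lie in its row space, and
\begin{equation}\label{eq sd}
\sd_\lambda(Y^*)=\sd_\lambda(X^*)
=\sum_{i\le k,\ \sigma_i>\lambda}(1-\lambda/\sigma_i).
\end{equation}
\end{lemma}

\begin{proof}
Let $YX$ have singular values $\tau_1\ge\tau_2\ge\cdots$ and singular vectors
$u_i,v_i$, so that $\tau_i=0$ for $i>k$. We have
$2\tau_i\le\norm{Y^\top u_i}^2+\norm{Xv_i}^2$, and Mirsky's inequality
\cite{Mir60} states that $\norm{YX-A}_F^2\ge\sum_i(\tau_i-\sigma_i)^2$. Hence
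$f_A(Y,X)\ge\sum_i[(\tau_i-\sigma_i)^2+2\lambda\tau_i]$. The right side is least
when $\tau_i=\max\{\sigma_i-\lambda,0\}$ for $i\le k$, and the shrinkage pair
attains that value. The other claims follow from the definition.
\end{proof}

Let $\Delta_*\equiv f_A(Y^*,X^*)$ and $\sd_\lambda(Y^*)\le s\le k$. If
$s\le\eps/2$, then Theorem~\ref{thm reg} for the data $(Y^*,A)$ gives
$f_A(0,0)\le f_A(Y^*,0)\le(1+\eps)\Delta_*$, and we return zero. So assume
$s>\eps/2$.

Draw $S$ and $R^\top$ independently as in Theorem~\ref{thm reg}, each with
$m=\tO(s/\eps)$ rows. Let
\[
C\equiv AR,\qquad F\equiv SA,
\]
and let $P$ and $Q$ be the orthogonal projections onto the column space of $C$
and the row space of $F$. Below, $W\in\R^{m\times k}$ and $Z\in\R^{k\times m}$.

\begin{lemma}\label{lem span}
With probability at least $0.98$, $\min_{W,Z}f_A(CW,ZF)\le(1+\eps)^2\Delta_*$.
\end{lemma}

\begin{proof}
Theorem~\ref{thm reg} for the data $(Y^*,A)$ gives $X_1=X_1Q$ with
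$f_A(Y^*,X_1)\le(1+\eps)\Delta_*$. Whenever $X=XQ$,
\[
f_A(Y,X)=f_{AQ}(Y,X)+\norm{A-AQ}_F^2 .
\]
The shrinkage pair $(Y_2,X_2)$ of $AQ$ minimizes $f_{AQ}$ and has $X_2=X_2Q$, so
$f_A(Y_2,X_2)\le(1+\eps)\Delta_*$ as well. Each singular value of $AQ$ is at most
the corresponding one of $A$, so $\sd_\lambda(X_2)\le s$ by \eqref{eq sd}. We may
therefore apply Theorem~\ref{thm reg} to the data $(X_2^\top,A^\top)$ and the
sketch $R^\top$. It gives $Y_3=PY_3$ with
$f_A(Y_3,X_2)\le(1+\eps)f_A(Y_2,X_2)$.
\end{proof}

Let $\rho\equiv\norm{A-PAQ}_F$. By Pythagoras, the restricted objective is
\begin{equation}\label{eq h}
h(W,Z)\equiv f_A(CW,ZF)
=\rho^2+\norm{CWZF-PAQ}_F^2+\lambda\norm{CW}_F^2+\lambda\norm{ZF}_F^2 .
\end{equation}
We estimate $PAQ$ by two unregularized regressions. Draw fresh $S'$ and
$R'^\top$ as in Theorem~\ref{thm reg}, with $(m,\eps^2)$ in place of $(s,\eps)$,
and form the $m\times m$ core matrix
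\[
M\equiv(S'C)^+\,(S'AR')\,(FR')^+ .
\]

\begin{lemma}\label{lem core}
With probability at least $0.98$, $\norm{CMF-PAQ}_F\le3\eps\rho$.
\end{lemma}

\begin{proof}
Let $A'\equiv AR'(FR')^+F$, so that $CMF=C(S'C)^+S'A'$. Both $F$ and $C$ have
rank at most $m$. Apply Theorem~\ref{thm reg} and \eqref{eq cost} with
$\lambda=0$, first to the data $(F^\top,A^\top)$ and then to the data $(C,A')$:
\begin{align*}
\norm{A'-AQ}_F&\le\eps\norm{A-AQ}_F\le\eps\rho,\\
\norm{CMF-PA'}_F&\le\eps\norm{(I-P)A'}_F
\le\eps\big(\norm{AQ-PAQ}_F+\eps\rho\big)\le2\eps\rho .
\end{align*}
The first line also gives $\norm{PA'-PAQ}_F\le\eps\rho$. Add this to the second.
\end{proof}

\begin{theorem}\label{thm lowr}
In $O(\nnz(A))+\tO(\eps^{-7}s^3+\eps^{-6}s^4)$ time one can find
$\tilde W,\tilde Z$ such that, with probability at least $0.9$, the matrices
$\tilde Y\equiv AR\tilde W$ and $\tilde X\equiv\tilde ZSA$ satisfy
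\[
f_A(\tilde Y,\tilde X)\le(1+\eps)\Delta_* .
\]
They can be written out in a further
$O(\nnz(A))+\tO((n+d)\eps^{-1}s\min\{k,\eps^{-1}s\})$ time.
\end{theorem}

\begin{proof}
We assume that $\eps$ is small and obtain the factor $1+O(\eps)$; dividing
$\eps$ by a constant throughout gives the statement.

Compute positive semidefinite $m\times m$ matrices $C_0,F_0$ such that, for all
$x$,
\begin{equation}\label{eq gram}
\norm{C_0x}^2=(1\pm\eps)\norm{Cx}^2,\qquad
\norm{x^\top F_0}^2=(1\pm\eps)\norm{x^\top F}^2 .
\end{equation}
To do so, take $C_0\equiv(C^\top\Pi^\top\Pi C)^{1/2}$, for a sparse embedding
$\Pi$ with $\lceil200m^2/\eps^2\rceil$ rows. This succeeds with probability
$0.99$, by Markov's inequality and Lemma~\ref{lem var} with $U=V$ an orthonormal
basis for the column space of $C$. Obtain $F_0$ in the same way. Let $(Y_0,X_0)$
be the shrinkage pair of $C_0MF_0$, and return
\[
\tilde W\equiv C_0^+Y_0,\qquad\tilde Z\equiv X_0F_0^+ .
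\]

\emph{Accuracy.} With probability at least $0.9$, both \eqref{eq gram} and the
conclusions of Lemmas~\ref{lem span} and~\ref{lem core} hold. Replace $PAQ$ by
$CMF$ in \eqref{eq h}. By the triangle inequality, this changes $\sqrt h$ by at
most $3\eps\rho\le3\eps\sqrt h$. Next replace $C,F$ by $C_0,F_0$. By
\eqref{eq gram}, this changes each term by a factor $(1\pm\eps)^2$. So for all
$W,Z$,
\[
\rho^2+f_{C_0MF_0}(C_0W,ZF_0)=(1\pm O(\eps))\,h(W,Z).
\]
By Lemma~\ref{lem shrink}, $C_0\tilde W=Y_0$ and $\tilde ZF_0=X_0$, so
$(\tilde W,\tilde Z)$ minimizes the left side. Hence
$h(\tilde W,\tilde Z)\le(1+O(\eps))\min h\le(1+O(\eps))\Delta_*$, by
Lemma~\ref{lem span}.

\emph{Running time.} To compute a two-sided sketch of $A$, apply the first
factors of both sketching matrices in one pass over $A$, in $O(\nnz(A))$ time,
and then apply the second factors to the small result. The first factors of $S$
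and $R^\top$ have $p=O(s^{6/5}+s/\eps)=O(m^{6/5})$ rows. Those of $S'$ and
$R'^\top$ have $O(m^{6/5}+m/\eps^2)$ rows. Thus $S'AR$, $S'AR'$ and $SAR'$ take
$O(\nnz(A))+\tO(m^{12/5}+m^2/\eps^4)$ time. Since $S'$ and $R'^\top$ have
$\tO(m/\eps^2)$ rows, forming $M$ takes $\tO(m^3/\eps^4)=\tO(\eps^{-7}s^3)$ time.
Likewise $C_0$ and $F_0$ take $O(\nnz(A))$ time plus
$\tO(m^4/\eps^2)=\tO(\eps^{-6}s^4)$. The remaining work on $m\times m$ matrices
takes $O(m^3)$.

Finally, $AR$ and $SA$ take $O(\nnz(A))+\tO((n+d)p)$ time. At most
$r\equiv\min\{k,m\}$ columns of $\tilde W$, and as many rows of $\tilde Z$, are
nonzero. So the last two products take $O((n+d)mr)$ time. Since
$r\ge\max\{1,s\}$, we have $p=O(mr)$, and the stated bound follows.
\end{proof}

This proves Theorem~\ref{thm lowr short}. It remains to match the particular
polynomial in \cite[Thm.~28]{ACW16}. That polynomial is derived there as the cost
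of solving the final small problem; the bound below includes the cost of forming
it. Note that $s\le\min\{k,\eps^{-1}s\}$.

\begin{corollary}\label{cor poly}
The first time bound of Theorem~\ref{thm lowr} can be replaced by
$O(\nnz(A))+\tO(\eps^{-7}s^3)$.
\end{corollary}

\begin{proof}
Only the computation of $C_0$ and $F_0$ changes. Li, Miller and Peng \cite{LMP13}
prove the following, where $\theta>0$ is any constant and $\omega$ is the
exponent of matrix multiplication. Given $J$ with $p$ columns, one can find in
$O(\nnz(J)+\eps^{-2}p^{\omega+\theta})$ time a matrix $J'$ with
$O(\eps^{-2}p\log p)$ rows such that, with probability $0.99$,
$\norm{J'x}^2=(1\pm\eps)\norm{Jx}^2$ for all $x$. By \cite{CW90} we may take
$\omega+\theta=5/2$.

Write $R=R_1R_2$ for the two factors of $R$, and apply this result to
$J\equiv AR_1$, which has $O(\nnz(A))$ nonzeros. Then
$C_0\equiv(R_2^\top J'^\top J'R_2)^{1/2}$ satisfies \eqref{eq gram}. If
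$J'^\top J'$ is computed in $p\times p$ blocks, the total time is
$O(\nnz(A))+\tO(\eps^{-2}p^{5/2}+m^3)$, and $p^{5/2}=O(m^3)$. Treat $F_0$ in the
same way.
\end{proof}

\end{document}
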